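# The Parallel Trends Spectrum Has Three Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference-in-differences is applied to quantiles, inequality measures and, most recently, $L$-moments, on the grounds that parallel trends for one feature is weaker than parallel trends for the whole distribution. We determine when this is true if, as in a fixed-effects model, the restriction may not depend on how latent types sort into groups. When the population contains extreme types, parallel trends for any rank-based feature is equivalent to an initial segment of the $L$-moment spectrum of Schindl, Fry, Gunsilius and Wasserman. Under a completeness condition, that spectrum collapses at the third $L$-moment. Exactly three assumptions remain, each implying the one before: parallel trends for the mean, parallel trends for the Gini mean difference, and a model in which time shifts every type's distribution by one constant. A single quantile or higher $L$-moment forces the last model. The changes-in-changes spectrum has only one level, since validity for the mean already implies the Athey–Imbens model. For $L$-moments, the three-level classification also holds under almost every individual selection rule, however close to random assignment.

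## 1 Introduction

Difference-in-differences (DiD) is attractive because treated and control groups may differ in unobserved ways. In the two-way fixed-effects model, mean trends are parallel however the fixed effects are distributed in the two groups, so the researcher need not model selection. The same comparison is often made for other features of the outcome, such as selected quantiles (Engelhardt and Gruber, 2011). This raises a basic question: which outcome models do for those features what the fixed-effects model does for the mean?

Schindl, Fry, Gunsilius and Wasserman (2026) give the question a sharp form. They impose parallel trends on any chosen set of $L$-moments (Hosking, 1990), obtaining a spectrum of assumptions between mean and quantile parallel trends, which they call the missing middle. They build a second spectrum below the changes-in-changes (CiC) model of Athey and Imbens (2006). Both are defined for one fixed pair of groups. Characterizations are known for several related assumptions. Ghanem, Sant'Anna and Wüthrich (2026, Theorem 3.1) show that mean parallel trends holds for all selection mechanisms based on given variables exactly when the outcome change is mean independent of those variables. Roth and Sant'Anna (2023) characterize invariance to transformations of the outcome. Ghanem, Kédagni and Mourifié (2023) relate CiC to copula stability for a given assignment. We know of no counterpart to the first result for features that are nonlinear in the distribution.

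We give such a characterization for rank-based features, meaning weighted integrals of the quantile function. It shows first that the $L$-moment spectrum is canonical: every rank-based restriction that is robust to selection sits at one of its levels. It then shows that, under completeness, the missing middle contains exactly one assumption. Gini parallel trends is strictly between mean and quantile parallel trends, while parallel trends for the third $L$-moment, the median or the 90–10 gap already forces a pure location shift. Coordinates therefore cannot be selected freely. Moreover, a trend in dispersion or shape that is parallel for all groups must be zero, which can be tested with the control group alone.

Section 2 proves the classification and treats CiC. Section 3 draws the consequences for trends in shape. Section 4 shows that the conclusions persist for a single typical selection rule and under approximate parallel trends. Section 5 concludes, and all proofs are in the Supplementary Material.

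## 2 How Wide Is the Missing Middle?

### 2.1 Types, Groups, and Rank-Based Features

Write $Y_t$ for the untreated potential outcome in period $t\in\{0,1\}$, and assume $\mathbb E|Y_t|<\infty$. Outcomes may be continuous, discrete or mixed. Each unit has a *type* $X$ in a standard Borel space, and group membership is independent of $(Y_0,Y_1)$ given $X$. The type collects whatever units are selected on, such as fixed effects, covariates or past shocks.

A group is described by the density $w$ of its types relative to the population. Let $\mathcal W$ be the set of functions $w$ that are bounded, bounded away from zero, and satisfy $\mathbb E[w(X)]=1$. We call these *compositions*. Put
$$F_t^w(y)=\mathbb E[w(X)\,\mathbb I(Y_t\le y)],$$
with left-continuous quantile function $Q_t^w$. The population itself has $w=1$, and we then write $F_t$ and $Q_t$.

**Definition 1 (Rank-Based Features).** A *weight* is a finite signed measure $m$ on $(0,1)$ that has a bounded density near $0$ and $1$. Its feature is $T_m(F)=\int Q_F\,dm$. A nonzero weight has *order* $K(m)=K$ if it has a polynomial density of degree $K-1$. Otherwise $K(m)=\infty$.

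The $L$-moment $\lambda_k$ has as its density the shifted Legendre polynomial of degree $k-1$, so it has order $k$. Here $\lambda_1$ is the mean and $2\lambda_2$ is the Gini mean difference. Quantiles ($m=\delta_u$), interquantile ranges, trimmed means and tail means have infinite order.

Let $\Delta_m(w)=T_m(F_1^w)-T_m(F_0^w)$ be the untreated trend in a group. Under consistency and no anticipation, DiD for $T_m$ with control composition $w$ and treated composition $w'$ has bias $\Delta_m(w')-\Delta_m(w)$.

**Definition 2 (Structural Parallel Trends).** The worst-case bias is
$$B(m)=\sup_{w,w'\in\mathcal W}|\Delta_m(w')-\Delta_m(w)|.$$
Parallel trends for $T_m$ is *structural* if $B(m)=0$. For $\mathcal K\subseteq\mathbb N$, we write $\mathcal S(\mathcal K)$ when $B(\lambda_k)=0$ for every $k\in\mathcal K$, and $\mathcal S(1{:}K)$ when $\mathcal K=\{1,\dots,K\}$.

Thus $\mathcal S(\mathcal K)$ says that the restriction $\mathcal L(\mathcal K)$ of Schindl et al., namely parallel trends for $\lambda_k$ with $k\in\mathcal K$, follows from the outcome model alone. All these restrictions hold in the *location-shift model*, in which for some constant $c$,
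$$Y_1\mid X\ \overset d=\ (Y_0+c)\mid X\qquad\text{almost surely.}\tag{1}$$
This is time homogeneity up to an additive time effect (see Chernozhukov et al., 2013).

We use two conditions on the richness of types. Neither restricts trends to be parallel.

**Assumption E (Extreme Types).** There are compositions $w_n^-,w_n^+$ such that, for $t=0,1$,
$$\mathbb P(Y_{t,n}^-\le Y_t\le Y_{t,n}^+)\to1,$$
where $Y_{t,n}^\pm\sim F_t^{w_n^\pm}$ are drawn independently of $Y_t$.

**Assumption C$_t$ (Completeness in Period $t$).** Let $g$ be locally absolutely continuous with $g'\in L^2(\mathbb R)$. If $\mathbb E[g(Y_t)\mid X]$ is almost surely constant, then so is $g(Y_t)$.

Assumption E asks for types, however rare, that are near the bottom in both periods, and others that are near the top. It holds in the usual additive, multiplicative, censored, count and binary models with an unbounded fixed effect. Assumption C$_t$ is a weak form of the completeness condition of Newey and Powell (2003). It is automatic if $Y_t$ is a function of $X$.

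Our running example is the *additive model*: $Y_t=X+\varepsilon_t$, where $X$ has support $\mathbb R$ and $\varepsilon_t$ is independent of $X$. Write $\varphi_t$ for the characteristic function of $\varepsilon_t$. This model satisfies E, and it satisfies C$_t$ whenever $\varphi_t\ne0$ almost everywhere (Appendix A).

### 2.2 Every Rank-Based Restriction Lies on the Spectrum

Our first result shows that the content of a structural restriction depends only on the order of its weight. Let $(X_i,Y_{0,i},Y_{1,i})$ denote independent copies of $(X,Y_0,Y_1)$.

**Theorem 1 (Classification).** *Suppose Assumption E holds, and let $m$ be a nonzero weight.*

1. *If $K(m)=\infty$, then $B(m)=0$ if and only if (1) holds.*
2. *If $K(m)=K<\infty$, then $B(m)=0$ if and only if $\mathcal S(1{:}K)$ holds. Both are equivalent to*
$$\mathbb E\Big[\max_{i\le K}Y_{1,i}-\max_{i\le K}Y_{0,i}\ \Big|\ X_1,\dots,X_K\Big]\ \text{ being almost surely constant.}\tag{2}$$
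3. *If $K(m')\le K(m)<\infty$, then $B(m')\le C\,B(m)$, where $C$ depends only on $m$ and $m'$. In particular, $B(\lambda_1)\le4B(\lambda_2)$. Furthermore, $B(\delta_u)$ is the same for every $u\in(0,1)$.*

For $K=1$, (2) is the condition of Ghanem, Sant'Anna and Wüthrich (2026). For larger $K$, it is the unit-level model behind the $K$th level of the spectrum.

Theorem 1 singles out $L$-moments, because polynomial weights are the only ones that can give something weaker than (1). A hierarchy built from a quantile grid or the Haar basis reaches (1) at its first step beyond the mean. However, the theorem also shows that each $L$-moment carries all lower ones with it. For example, the worst-case bias of mean DiD is at most twice that of DiD for the Gini mean difference.

The idea of the proof is to mix a group with extreme types. This moves its members into an arbitrary window of ranks, where $T_m$ sees them through a translated and rescaled piece of $m$. We then smooth and differentiate in the window width, as Leshno et al. (1993) do in their study of nonpolynomial activation functions.

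### 2.3 Collapse at the Third $L$-Moment

It remains to ask how many levels are distinct. The first part of the next theorem does not use extreme types.

**Theorem 2 (Collapse).** *The location-shift model (1) holds under either of the following conditions:*

1. *Assumptions C$_0$ and C$_1$ hold, together with $\mathcal S(\{2,3\})$.*
2. *Assumption E holds, C$_t$ holds for one $t$, and $B(m)=0$ for some $m$ of order at least four.*

The second $L$-moment makes the passage of time an $L^2$ isometry on differences of distribution functions, and there are many such isometries. The third makes the isometry respect multiplication, which leaves only translations. This resembles the special role of $p=2$ in the description of $L^p$ isometries (Lamperti, 1958). Combining the two theorems gives our main conclusion.

**Corollary 1 (Three Levels).** *Suppose Assumptions E, C$_0$ and C$_1$ hold. Then structural parallel trends for a nonzero rank-based feature is equivalent to the condition in the last column of the following table.*

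| Order | Examples | Equivalent condition |
|---|---|---|
| $1$ | Mean | $\mathbb E[Y_1-Y_0\mid X]$ is constant |
| $2$ | Gini mean difference, Gini welfare $\lambda_1-\lambda_2$ | $\int(F_t^w-F_t^{w'})^2dy$ does not depend on $t$, for all $w,w'$ |
| $3,4,\dots,\infty$ | Any higher $L$-moment, quantile, interquantile range or tail mean | The location-shift model (1) |

The middle level says that the energy distance (Székely and Rizzo, 2013) between any two groups is conserved. This has identifying content. For control compositions $w_j$ and coefficients $\gamma_j$ summing to one, it gives
$$\Big\|F_1^{w'}-\sum_j\gamma_jF_1^{w_j}\Big\|_{L^2}=\Big\|F_0^{w'}-\sum_j\gamma_jF_0^{w_j}\Big\|_{L^2},$$
because $w'-\sum_j\gamma_jw_j$ is a multiple of a difference of two compositions. So when distribution functions are combined into a synthetic control (compare Gunsilius, 2023), the unobserved post-period error equals the observed pre-period error.

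The three levels are distinct, and neither kind of assumption can be dropped.

**Proposition 1 (Sharpness).**

1. *In the additive model, $\mathcal S(1{:}K)$ holds if and only if the law of $(\varepsilon_{t,i}-\varepsilon_{t,K})_{i<K}$ does not depend on $t$.*
2. *Among models satisfying E, C$_0$ and C$_1$, $\mathcal S(\{1\})$ does not imply $\mathcal S(1{:}2)$, and $\mathcal S(1{:}2)$ does not imply (1).*
3. *For every $K\ge2$, some model satisfying E has $\mathcal S(1{:}K)$ but not $\mathcal S(1{:}K+1)$.*
4. *Some model satisfying C$_0$ and C$_1$ has $\mathcal S(\{2,4,6,\dots\})$ but not $\mathcal S(\{1\})$.*

Part 1 connects the additive model to random utility theory. Yellott (1977) showed that choices from triples determine an error distribution with nonvanishing characteristic function, up to the obvious normalizations. Rockwell and Yellott (1979) showed that in general no fixed number of alternatives suffices. Part 3 is their phenomenon, for which we include a direct construction. Theorem 2 requires neither additivity nor independence of errors and types.

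### 2.4 Changes-in-Changes Has One Level

Suppose $F_0$ is continuous. A control group with composition $w$ defines the map $h_w=Q_1^w\circ F_0^w$. The CiC restriction for the weight $m$ and treated composition $w'$ is
$$\int Q_1^{w'}\,dm=\int h_w\circ Q_0^{w'}\,dm.\tag{3}$$
For a fixed pair of groups, Schindl et al. observe that (3) is much weaker than the structural model of Athey and Imbens (2006). Conditional on type, and with weak monotonicity, that model reads
$$Y_1\mid X\ \overset d=\ h(Y_0)\mid X\qquad\text{for one nondecreasing function }h.\tag{4}$$
The difference disappears as soon as the restriction must survive changes in composition.

**Theorem 3 (Necessity of the Athey–Imbens Model).** *Let $F_0$ be continuous and $m\neq0$. Then (4) holds under either of the following conditions:*

1. *$K(m)<\infty$, the implication in C$_0$ holds for every $g$ with $\mathbb E|g(Y_0)|<\infty$, and (3) holds on $O\times O'$ for some nonempty sets $O,O'$ that are open in $\mathcal W$ under the supremum norm.*
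2. *$K(m)=\infty$, Assumption E holds, and (3) holds for one $w$ and all $w'$.*

*Conversely, (4) implies (3) for all $m$, $w$ and $w'$.*

In particular, suppose CiC recovers the average effect and continues to do so under arbitrarily small changes in the two compositions. Under completeness, it then recovers the entire counterfactual distribution for every pair of groups.

## 3 Trends in Dispersion and Shape

The purpose of a control group is to remove a common trend. Call $T_m$ a *shape feature* if $m((0,1))=0$, so that it is unaffected by location shifts. Examples are interquantile ranges and $\lambda_k$ for $k\ge2$. For these features, structural parallel trends leaves nothing to remove.

**Corollary 2 (No Trend in Shape).** *Suppose Assumption E holds and $B(m)=0$. If $K(m)<\infty$, suppose also that $\mathbb E[(Y_t-Y_{t,n}^+)_+]\to0$ for $t=0,1$. Then*
$$\Delta_m(w)=m((0,1))\;\mathbb E[Y_1-Y_0]\qquad\text{for every }w\in\mathcal W.$$

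The extra condition holds for outcomes that are bounded below and in the additive model. Completeness is not needed. Hence, if the Gini mean difference or the 90–10 gap changes in the control population, structural parallel trends for that feature is false. If it does not change, DiD equals the before–after comparison in the treated group.

In the additive model the same conclusion extends to nonlinear indices. Let $H_t$ be the law of $\varepsilon_t$, so that a group whose fixed effects have law $\pi$ has outcome law $\pi*H_t$.

**Proposition 2 (Nonlinear Indices).** *Let $\mathcal C$ be a class of laws that contains $H_0,H_1$ and is closed under convolution. Let $T:\mathcal C\to\mathbb R$ satisfy $T(H_t^{*n})=o(n)$ for $t=0,1$, and put $\Delta_T(\pi)=T(\pi*H_1)-T(\pi*H_0)$. Then*
$$\sup_{\pi\in\mathcal C}|\Delta_T(\pi)|\le\sup_{\pi,\pi'\in\mathcal C}|\Delta_T(\pi)-\Delta_T(\pi')|.$$

That is, the worst-case bias of the before–after comparison is no larger than that of DiD. The growth condition covers the standard deviation and every bounded index. This includes $L$-skewness and, when $Y_t$ is log income, the Gini coefficient and top shares of income. It fails for the variance, a point we return to in Section 5.

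## 4 Typical Selection and Approximate Parallel Trends

One might object that an application involves only one selection rule, and that parallel trends is only meant to hold approximately. We take these points in turn.

### 4.1 A Zero–One Law

A *selection rule* is a propensity $e(X)$ with values in a compact subset of $(0,1)$. It splits the population into compositions $e/\mathbb E[e]$ and $(1-e)/(1-\mathbb E[e])$.

To describe a typical rule, fix bounded functions $\psi_j$ with $\sum_j\|\psi_j\|_\infty<1/2$. Assume their span contains the indicators of an algebra that generates the $\sigma$-field of types. Let $\xi_j\in[-1,1]$ be independent with Lebesgue densities, and set $e_\xi=\tfrac12+\sum_j\xi_j\psi_j$. The $\psi_j$ may be as small as we like.

**Theorem 4 (Zero–One Law).** *Suppose either that $K(m)<\infty$, or that $m$ has compact support in $(0,1)$ and every $F_t^w$ is real analytic on $\mathbb R$ with positive derivative. If $B(m)>0$, then parallel trends for $T_m$ fails under $e_\xi$ with probability one.*

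*Consequently, under E, C$_0$ and C$_1$, the set of $k$ for which $\mathcal L(\{k\})$ holds under $e_\xi$ is almost surely one of*
$$\emptyset,\qquad\{1\},\qquad\{1,2\},\qquad\mathbb N.$$

Any other pattern requires an exact cancellation between the selection rule and the outcome model. The argument is of the kind used to justify faithfulness in graphical models (Meek, 1995). The analytic case covers quantile DiD in the additive model with Gaussian errors.

### 4.2 Stability of the Collapse

Theorem 1 bounds the bias of lower-order features linearly by that of higher-order ones. Theorem 2 goes in the opposite direction and uses completeness, which often yields only logarithmic stability. In the additive model the stability is polynomial, even for Gaussian errors.

**Theorem 5 (Stability).** *In the additive model, suppose $\mathbb V(\varepsilon_t)\le\sigma^2$ for $t=0,1$ and $|\varphi_0|$ is nonincreasing on $[0,\infty)$. Let $c=\mathbb E[Y_1-Y_0]$. For a universal constant $C$,*
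$$\sup_{w\in\mathcal W}\int_0^1|Q_1^w(u)-Q_0^w(u)-c|\,du\le C\,\sigma^{11/12}B(\lambda_3)^{1/12}.$$

The condition on $\varphi_0$ holds for Gaussian, Laplace, logistic and gamma errors. The second-period error is arbitrary apart from its variance. A sensitivity bound on the third $L$-moment, if uniform over compositions, is therefore a bound on the whole quantile curve. We do not claim that the exponent is optimal.

## 5 Discussion and Conclusion

With extreme types and completeness, one rank-based structural assumption lies between mean parallel trends and a location shift, and it is conservation of energy distance. This does not contradict the identification theorems of Schindl et al. (2026), which hold whenever their restrictions hold for the groups at hand. It determines which outcome models can deliver those restrictions without help from the selection rule. For instance, their Medicare Part D analysis uses four $L$-moments. Under E and baseline completeness, its structural version requires the control group's spending distribution to have changed only by a translation. We have not examined those data.

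A researcher who expects a common trend in dispersion should consider features that are not rank-based. In the additive model, the variance and every other finite cumulant have structural parallel trends, and these trends can be nonzero. This is the structure used by Bonhomme and Sauder (2011).

Some questions remain. For nonlinear indices we prove Proposition 2 but not a full classification. Theorem 3 varies the two compositions separately, and we have not proved a zero–one law for CiC. Finally, with only a few latent types our richness conditions typically fail, and the middle may be wider.

## References

Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74, 431–497.

Bonhomme, S. and Sauder, U. (2011). Recovering distributions in difference-in-differences models: A comparison of selective and comprehensive schooling. *Review of Economics and Statistics* 93, 479–494.

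Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81, 535–580.

Engelhardt, G. V. and Gruber, J. (2011). Medicare Part D and the financial protection of the elderly. *American Economic Journal: Economic Policy* 3(4), 77–102.

Ghanem, D., Kédagni, D. and Mourifié, I. (2023). Evaluating the impact of regulatory policies on social welfare in difference-in-difference settings. arXiv:2306.04494.

Ghanem, D., Sant'Anna, P. H. C. and Wüthrich, K. (2026). Selection and parallel trends. arXiv:2203.09001, version of July 2026.

Gunsilius, F. (2023). Distributional synthetic controls. *Econometrica* 91, 1105–1117.

Hosking, J. R. M. (1990). L-moments: Analysis and estimation of distributions using linear combinations of order statistics. *Journal of the Royal Statistical Society B* 52, 105–124.

Lamperti, J. (1958). On the isometries of certain function-spaces. *Pacific Journal of Mathematics* 8, 459–466.

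Leshno, M., Lin, V. Y., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 861–867.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Uncertainty in Artificial Intelligence* 11, 411–418.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71, 1565–1578.

Rockwell, C. and Yellott, J. I. (1979). A note on equivalent Thurstone models. *Journal of Mathematical Psychology* 19, 65–71.

Roth, J. and Sant'Anna, P. H. C. (2023). When is parallel trends sensitive to functional form? *Econometrica* 91, 737–747.

Schindl, K., Fry, J., Gunsilius, F. and Wasserman, L. (2026). Parallel trends as a spectrum. arXiv:2610.31978.

Székely, G. J. and Rizzo, M. L. (2013). Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference* 143, 1249–1272.

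Yellott, J. I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology* 15, 109–144.

---

# SUPPLEMENTARY MATERIAL

Appendix A verifies the assumptions in standard models. Appendix B collects notation and a lemma on rank windows. Appendix C proves the results of the main text in order.

## A The Assumptions in Standard Models

**Extreme types.** Let $Y_t=g_t(X,\varepsilon_t)$, where $X$ is real, unbounded in both directions and independent of $\varepsilon_t$. Let $\varepsilon_t'$ be an independent copy of $\varepsilon_t$. Suppose $\mathbb P(g_t(x,\varepsilon'_t)\ge Y_t)\to1$ as $x\to\infty$ and $\mathbb P(g_t(x,\varepsilon'_t)\le Y_t)\to1$ as $x\to-\infty$. Then E holds with
$$w_n^\pm=\Big(1-\frac1n\Big)\frac{\mathbb I(\pm X>n)}{\mathbb P(\pm X>n)}+\frac1n .$$

**The condition in Corollary 2.** In the additive model, these compositions give
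$$\mathbb E(Y_t-Y_{t,n}^+)_+\le\mathbb E(Y_t-n-\varepsilon_t')_++2\mathbb E|Y_t|/n\to0.$$
If instead $Y_t\ge a$, then $(Y_t-Y_{t,n}^+)_+\le(Y_t-a)\,\mathbb I(Y_t>Y_{t,n}^+)$. The expectation of the right side tends to zero under E.

**Completeness in the additive model.** If $g'\in L^2$, then $x\mapsto\mathbb E[g(x+\varepsilon_t)]$ is continuous. If it is constant for almost every type, it is therefore constant on $\mathbb R$. Its derivative $\mathbb E[g'(x+\varepsilon_t)]$ then vanishes in $L^2$. Taking Fourier transforms gives $g'=0$ whenever $\varphi_t\neq0$ almost everywhere.

## B Preliminaries and Rank Windows

### B.1 Notation and Three Identities

We identify a weight with its cumulative function $A(x)=m((0,x]\cap(0,1))$ on $[0,1]$, and write $T_A$, $\Delta_A$ and $B(A)$. The map $B$ is subadditive and absolutely homogeneous. A weight has order $K<\infty$ exactly when $A$ is a polynomial of degree $K$. The cumulative functions of $\lambda_1,\dots,\lambda_K$ have the same span as $x,\dots,x^K$.

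Since $|Q_F(u)|\le\int|y|\,dF/\min(u,1-u)$, we have $\int|Q_F|\,d|m|\le C_m\int|y|\,dF$. Since $Q_F(u)\le y$ if and only if $u\le F(y)$, Fubini's theorem gives
$$T_A(F)-T_A(G)=\int_{\mathbb R}\{A(G(y))-A(F(y))\}\,dy.\tag{5}$$
The integral of the absolute value is at most $\int|Q_F-Q_G|\,d|m|$.

The weight $A(x)=x^j$ gives the expected maximum of $j$ draws. For a constant $c$, we therefore have $\Delta_{x^j}(w)-c=\Lambda(w,\dots,w)$, where
$$\Lambda(w_1,\dots,w_j)=\mathbb E\Big[\prod_{i\le j}w_i(X_i)\Big(\max_{i\le j}Y_{1,i}-\max_{i\le j}Y_{0,i}-c\Big)\Big].\tag{6}$$
This is a symmetric multilinear form on bounded functions. The positive multiples of compositions form an open set in the supremum norm. By polarization, $\Delta_{x^j}\equiv c$ on $\mathcal W$ if and only if $\Lambda$ vanishes identically. The same holds for minima, which correspond to $A(x)=1-(1-x)^j$.

Let $I_t=\{y:0<F_t(y)<1\}$, and let $\mathcal V$ be the space of bounded $v$ with $\mathbb E[v(X)]=0$. For $v\in\mathcal V$, put $f_t^v(y)=\mathbb E[v(X)\mathbb I(Y_t\le y)]$. Then $F_t^w=F_t+f_t^{w-1}$ and $|f_t^v|\le\|v\|_\infty\min(F_t,1-F_t)$. Thus $f_t^v$ is bounded, integrable and zero outside $I_t$.

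Suppose $A$ is a polynomial with $B(A)=0$. Apply (5) to the compositions $w+\epsilon v$ and $w$, and compare coefficients of $\epsilon^2$ across periods. This shows that $\int A''(F_t^w)(f_t^v)^2dy$ does not depend on $t$. For $\lambda_k$, the polynomial $A''$ has degree $k-2$. Hence $\mathcal S(\{2,\dots,k\})$ implies
$$\int(F_0^w)^j(f_0^v)^2\,dy=\int(F_1^w)^j(f_1^v)^2\,dy\qquad(0\le j\le k-2,\ w\in\mathcal W,\ v\in\mathcal V).\tag{7}$$

### B.2 Rank Windows

For $0<s<1$ and $0\le b\le1-s$, define
$$A_{b,s}(x)=A(b+sx)-A(b),\qquad w_{n,b}=b\,w_n^-+s\,w+(1-s-b)\,w_n^+\in\mathcal W.$$

**Lemma 1 (Rank Windows).** *Suppose Assumption E holds.*

1. *If $m$ has a bounded density, then $B(A_{b,s})\le B(A)$.*
2. *For any weight and any $\rho\in C_c^\infty(0,1-s)$, the smooth function $\bar A=\int\rho(b)A_{b,s}\,db$ satisfies $B(\bar A)\le\|\rho\|_1B(A)$.*
3. *If $Q_t^w$ is continuous at $p\in(0,1)$, then $Q_t^{w_{n,b}}(b+sp)\to Q_t^w(p)$.*

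**Proof.** Fix $w,w'$ and a period, and drop the index $t$. Let $F_n^\pm$ be the distribution functions under $w_n^\pm$, and put $d_n=F_n^--F_n^+$. Let $\epsilon_n\to0$ be the probability that the inequalities in E fail. By independence, for every $y$,
$$F(y)\{1-F_n^-(y)\}\le\epsilon_n,\qquad F_n^+(y)\{1-F(y)\}\le\epsilon_n.\tag{8}$$
The distribution function under $w_{n,b}$ is
$$G_{n,b}=b\,d_n+(1-s)F_n^++sF^w,$$
and we define $G'_{n,b}$ in the same way from $w'$. By (8), $G_{n,b}\to b+sF^w$ on $I$. Outside $I$, both $G_{n,b}$ and $G'_{n,b}$ equal $F$.

*Part 3.* If $y<Q^w(p)$, then $F^w(y)<p$, so $\lim_nG_{n,b}(y)<b+sp$. If $y>Q^w(p)$, continuity at $p$ gives $F^w(y)>p$, so the limit exceeds $b+sp$. The claim follows.

*Part 1.* Here $A$ is Lipschitz and $G_{n,b}-G'_{n,b}=s(F^w-F^{w'})$. By (5) and dominated convergence,
$$T_A(G_{n,b})-T_A(G'_{n,b})\to T_{A_{b,s}}(F^w)-T_{A_{b,s}}(F^{w'}).$$
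The left side differs between the two periods by at most $B(A)$, so the right side does too.

*Part 2.* By the same reasoning, it suffices to show that
$$\int\rho(b)\{T_A(G_{n,b})-T_A(G'_{n,b})\}\,db\to T_{\bar A}(F^w)-T_{\bar A}(F^{w'}).$$
For fixed $n$, the first absolute moments are bounded in $b$. So by (5) and Fubini's theorem, the left side is $\int J_n(y)\,dy$, where
$$J_n(y)=\int\rho(b)\{A(G'_{n,b}(y))-A(G_{n,b}(y))\}\,db.$$
The function $A$ is bounded and has countably many discontinuities. Hence $J_n\to\bar A(F^{w'})-\bar A(F^w)$ pointwise. It remains to dominate $J_n$.

Write $m=m_1+m_2$, where $m_1$ has a bounded density and $m_2$ is supported in $[\delta,1-\delta]$ for some $\delta\in(0,1/2)$. The contribution of $m_1$ to $J_n$ is at most a constant times $|F^w-F^{w'}|$.

For $m_2$, let $L\ge1$ bound $w$ and $w'$, set $\eta=\delta/(4L)$, and take $n$ so large that $\epsilon_n\le\eta/4$. We claim that $m_2$ contributes nothing at any $y$ with $d_n(y)<\delta/4$. There are three cases.

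- If $\eta\le F(y)\le1-\eta$, then (8) gives $d_n(y)\ge1/2$, so this case does not arise.
- If $F(y)<\eta$, then $F^w(y)$, $F^{w'}(y)$ and $F_n^+(y)$ are at most $\delta/4$, and so $F_n^-(y)<\delta/2$. Both $G_{n,b}(y)$ and $G'_{n,b}(y)$ lie below $\delta$.
- If $F(y)>1-\eta$, the symmetric argument puts both above $1-\delta$.

Now suppose $d_n(y)\ge\delta/4$, and fix $u$. The set of $b$ for which exactly one of $G_{n,b}(y),G'_{n,b}(y)$ is at least $u$ has length at most $|F^w(y)-F^{w'}(y)|/d_n(y)$. Integrating over $u$, the contribution of $m_2$ is at most
$$4\delta^{-1}\|\rho\|_\infty\,|m_2|((0,1))\;|F^w(y)-F^{w'}(y)|.$$
This bound is integrable and does not depend on $n$. ∎

## C Proofs

### C.1 Proof of Theorem 1

**Lower orders.** Suppose $B(A)=0$, and let $j$ be an integer with $1\le j\le K(m)$. We show that $B(x^j)=0$.

There is $\rho\in C_c^\infty(0,1)$ with $\int\rho^{(j)}A\ne0$. Otherwise $A$ would agree almost everywhere with a polynomial of degree less than $j$, and hence everywhere on $[0,1)$ by right continuity. This would contradict $m\neq0$ and $K(m)\ge j$.

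The function $H(x)=\int\rho(b)A(b+x)\,db$ is smooth near zero, and $H^{(j)}(0)=(-1)^j\int\rho^{(j)}A\neq0$. By Lemma 1(2) and (5), for all small $s>0$,
$$\int\{H(sF_t^{w'})-H(sF_t^w)\}\,dy$$
does not depend on $t$. Each $s$-derivative of the integrand is bounded by a constant times $|F_t^w-F_t^{w'}|$. We may therefore differentiate $j$ times and let $s\downarrow0$. It follows that $\int\{(F_t^{w'})^j-(F_t^w)^j\}\,dy$ does not depend on $t$, which by (5) says $B(x^j)=0$.

**Finite order.** If $K(m)=K<\infty$, the previous step shows that $B(m)=0$ implies $\mathcal S(1{:}K)$. The converse holds by linearity. In particular, $\mathcal S(1{:}K)$ is equivalent to $B(x^K)=0$, and hence to the vanishing of (6) with $j=K$ for some $c$. Products of bounded functions determine conditional expectations given $X_1,\dots,X_K$, so this is equivalent to (2).

**Infinite order.** Suppose $K(m)=\infty$ and $B(m)=0$, and put $\theta=Q_1-Q_0$. By the first step, the integrable function $Q_1^w-Q_0^w-\theta$ is orthogonal to every polynomial. It is therefore zero almost everywhere, and everywhere by left continuity. This holds for all $w$.

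Let $p$ be a continuity point of both $Q_0$ and $Q_1$. Lemma 1(3) with $w=1$ gives
$$\theta(b+sp)=Q_1^{w_{n,b}}(b+sp)-Q_0^{w_{n,b}}(b+sp)\to\theta(p).$$
Every $u\in(0,1)$ has the form $b+sp$, so $\theta$ equals a constant $c$. Thus $F_1^w(y+c)=F_0^w(y)$ for all $w$ and $y$. Compositions span the bounded functions, so (1) follows. Conversely, (1) gives $\Delta_m\equiv c\,m((0,1))$.

**Bias bounds.** Let $A$ have degree $K$. Choose $b\in(0,1)$ at which $A',\dots,A^{(K)}$ are all nonzero. Then
$$A_{b,s}(x)=\sum_{j=1}^K\frac{A^{(j)}(b)}{j!}s^jx^j.$$
By the Vandermonde determinant, $K$ distinct values of $s$ give functions spanning $x,\dots,x^K$. Lemma 1(1) and subadditivity yield $B(m')\le C\,B(m)$. For $\lambda_2$ we have $A(x)=x^2-x$, so $x=2A_{1/2,1/2}(x)-2A_{0,1/2}(x)$. Hence $B(\lambda_1)\le4B(\lambda_2)$.

Finally, fix $u,w,w'$. Let $p$ be a continuity point of the four quantile functions $Q_t^w,Q_t^{w'}$, and write $u=b+sp$. Lemma 1(3) gives $|\Delta_{\delta_p}(w')-\Delta_{\delta_p}(w)|\le B(\delta_u)$. Left continuity extends this to all $p$. So $B(\delta_p)\le B(\delta_u)$ for all $p$ and $u$, which forces equality. ∎

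### C.2 Proof of Theorem 2

**Rank coordinates.** Let $\mu_t$ be the image under $F_t$ of Lebesgue measure on $I_t$. It is a locally finite measure on $(0,1)$, with
$$\mu_t([u,u'))=Q_t(u')-Q_t(u).\tag{9}$$
Since $|f_t^v(y')-f_t^v(y)|\le\|v\|_\infty|F_t(y')-F_t(y)|$, we can write $f_t^v=r_t^v\circ F_t$ with $r_t^v$ Lipschitz. The map $v\mapsto r_t^v\in L^2(\mu_t)$ is linear. For a bounded Borel function $a$, let $M[a]$ denote multiplication by $a$. Put $M_t^w=M[\mathrm{id}+r_t^{w-1}]$ on $L^2(\mu_t)$. This operator represents multiplication by $F_t^w$.

**Density.** We show that C$_t$ makes $\{r_t^v:v\in\mathcal V\}$ dense in $L^2(\mu_t)$. Let $a\in L^2(\mu_t)$ be orthogonal to this space. Set $h=(a\circ F_t)\mathbb I_{I_t}\in L^2(\mathbb R)$ and $g(y)=\int_0^yh$. By Fubini's theorem,
$$\mathbb E[v(X)g(Y_t)]=-\int hf_t^v\,dy=0\qquad\text{for all }v\in\mathcal V.$$
So $\mathbb E[g(Y_t)\mid X]$ is constant. By C$_t$ and continuity, $g$ is constant on the support of $Y_t$, and hence $h=0$ almost everywhere on that support. On each bounded gap of the support, $h$ is constant and has integral zero. On unbounded gaps it is zero by definition. Therefore $a=0$.

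**A unitary map.** In case 2, Theorem 1 gives $\mathcal S(\{2,3,4\})$, and by symmetry we may assume C$_0$. In both cases, (7) with $j=0$ shows that $Ur_0^v=r_1^v$ extends to a linear isometry $U:L^2(\mu_0)\to L^2(\mu_1)$. By (7) with $j=1$ and polarization, $U^*M_1^wU=M_0^w$. We claim that $U$ is onto and that
$$M_1^wU=UM_0^w\qquad(w\in\mathcal W).\tag{10}$$
Note first that (10) with $w=1$ says that $U$ commutes with multiplication by the identity function. It then commutes with multiplication by polynomials. Taking bounded pointwise limits, (10) implies
$$M[a]\,U=U\,M[a]\qquad\text{for every bounded Borel function }a.\tag{11}$$

In case 1, $U$ is onto by C$_1$, so $UU^*$ is the identity and (10) follows.

In case 2, (7) with $j=2$ gives $\|M_1^wUg\|=\|M_0^wg\|$ for all $g\in L^2(\mu_0)$. Hence
$$\|M_1^wUg-UM_0^wg\|^2=\|M_1^wUg\|^2-2\langle U^*M_1^wUg,M_0^wg\rangle+\|M_0^wg\|^2=0,$$
which is (10). By (11), the range of $U$ contains $a\,r_1^v$ for all bounded $a$ and all $v$. So any $g$ orthogonal to the range satisfies $g\,r_1^v=0$ almost everywhere, for each $v$. For $v_n=w_n^--w_n^+$, (8) gives $r_1^{v_n}\to1$ $\mu_1$-almost everywhere. Thus $g=0$, and $U$ is onto.

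**Identifying the map.** Since $U$ is unitary, (11) applied to indicators shows that $\mu_0$ and $\mu_1$ have the same null sets. By (10) and (11),
$$M[r_1^v]\,U=U\,M[r_0^v]=M[r_0^v]\,U.$$
Therefore $r_1^v=r_0^v$ almost everywhere. For every Borel set $S$, (11) then gives
$$\int_S(r_0^v)^2\,d\mu_0=\|U(\mathbb I_Sr_0^v)\|^2=\|\mathbb I_Sr_1^v\|^2=\int_S(r_0^v)^2\,d\mu_1.$$
So $\mu_0=\mu_1$ on $\{r_0^v\ne0\}$. By density and separability, countably many of these sets cover $(0,1)$ up to a null set. Hence $\mu_0=\mu_1$, and (9) gives $Q_1=Q_0+c$.

It follows that $F_1(y+c)=F_0(y)$. Since $r_1^v=r_0^v$, we also have $f_1^v(y+c)=f_0^v(y)$ for almost every $y$, and then for every $y$ by right continuity. Thus $F_1^w(y+c)=F_0^w(y)$ for all $w$ and $y$, which is (1). ∎

### C.3 Proof of Corollary 1

Order one is Theorem 1 with $K=1$. For order at least three, Theorem 1 gives either (1) or $\mathcal S(\{2,3\})$, and Theorem 2 turns the latter into (1). The converse is immediate.

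For order two, Theorem 1 reduces the claim to the weight $\lambda_2$. If $B(\lambda_2)=0$, distances are conserved by (7) with $j=0$. Conversely, suppose distances are conserved. Every $v\in\mathcal V$ is a multiple of a difference of compositions, so by polarization $\int f_t^vf_t^{v'}dy$ does not depend on $t$. Since $\lambda_2(F)=\int F(1-F)\,dy$, (8) and dominated convergence give
$$\lambda_2(F_t^w)-\lambda_2(F_t^{w'})=\int f_t^{w-w'}(1-F_t^w-F_t^{w'})\,dy=\lim_n\int f_t^{w-w'}f_t^{\,w_n^-+w_n^+-w-w'}\,dy.$$
The right side does not depend on $t$, so $B(\lambda_2)=0$. ∎

### C.4 Proof of Proposition 1

*Part 1.* By continuity and full support, (2) says that
$$\mathbb E\max_i(a_i+\varepsilon_{1,i})-\mathbb E\max_i(a_i+\varepsilon_{0,i})$$
is constant in $a\in\mathbb R^K$. The right derivative of $\mathbb E\max_i(a_i+\varepsilon_{t,i})$ in $a_K$ is
$$\mathbb P(\varepsilon_{t,i}-\varepsilon_{t,K}\le a_K-a_i\text{ for all }i<K).$$
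So (2) implies that the laws of the differences agree. The converse follows from the identity $\mathbb E\max_i(a_i+\varepsilon_{t,i})=\mathbb E[\varepsilon_t]+\mathbb E\max_i(a_i+\varepsilon_{t,i}-\varepsilon_{t,K})$.

*Part 2.* Gaussian errors with unequal variances give $\mathcal S(\{1\})$ without $\mathcal S(1{:}2)$. Next, let $\varepsilon_0$ be exponential and $\varepsilon_1\overset d=-\varepsilon_0$. The differences of two draws have the same law, but (1) fails. In both examples the characteristic functions have no zeros.

*Part 3.* By part 1, $\mathcal S(1{:}K)$ holds exactly when $\prod_{i\le K}\varphi_t(s_i)$ does not depend on $t$ whenever $\sum_is_i=0$.

Fix $0<r<1/(K+1)$, and let $\kappa$ be the density proportional to $\{\sin(rx/4)/x\}^4$. It has finite variance, and its characteristic function vanishes outside $[-r,r]$. Give $\varepsilon_t$ the density
$$\kappa(x)\big\{1+\tfrac12\cos x+\tfrac12(-1)^t\cos Kx\big\}.$$
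Then $\varphi_t$ is supported within distance $r$ of $\{0,\pm1,\pm K\}$. We have $\varphi_1=\varphi_0$ near $0$ and $\pm1$, and $\varphi_1=-\varphi_0$ near $\pm K$.

Consider a nonzero product of $K$ factors with $\sum_i s_i=0$, and let $n_i$ be the integer nearest to $s_i$. Since $Kr<1$, we have $\sum_in_i=0$. The values $K$ and $-K$ occur equally often, because fewer than $K$ terms $\pm1$ cannot cancel a nonzero multiple of $K$. The number of sign changes is therefore even, and $\mathcal S(1{:}K)$ holds. With $K+1$ factors and $s=(1,\dots,1,-K)$, the product is $(-1)^t4^{-K-1}$. So $\mathcal S(1{:}K+1)$ fails.

*Part 4.* Take $Y_0=X$ and $Y_1=-X$ with $X$ nondegenerate. Even $L$-moments are invariant under reflection, while $\mathbb E[Y_1-Y_0\mid X]=-2X$ is not constant. ∎

### C.5 Proof of Theorem 3

Since $F_0$ is continuous, $h_w(Y_0)$ has distribution $F_1^w$ under the composition $w$. It is therefore integrable under every composition. Also, for any $w,w'$, we have $F_0^w=R\circ F_0^{w'}$ for an increasing homeomorphism $R$ of $[0,1]$, because $w/w'$ is bounded above and away from zero.

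**Case 1: the maps differ by constants.** Let $a$ be the polynomial density of $m$. Fix $\tilde w\in O$ and put $h=h_{\tilde w}$. For $w\in O$, let $g=h_w-h$. Subtracting two instances of (3) gives
$$\mathbb E\big[w'(X)\,g(Y_0)\,a(F_0^{w'}(Y_0))\big]=0\qquad(w'\in O').$$
The left side is a polynomial in $w'$, so it vanishes on all of $\mathcal W$. Differentiating at any $w'$ in the direction $v\in\mathcal V$ gives $\mathbb E[v(X)\Gamma(Y_0)]=0$, where
$$\Gamma(y)=g(y)\,a(F_0^{w'}(y))+\int_{[y,\infty)}g(z)\,a'(F_0^{w'}(z))\,dF_0^{w'}(z).$$
By completeness, $\Gamma(Y_0)$ is almost surely constant. With $\gamma=g\circ Q_0^{w'}$, this says that $\gamma(u)a(u)+\int_u^1\gamma a'$ is constant almost everywhere.

Thus $\gamma a$ agrees almost everywhere with an absolutely continuous function $P$ satisfying $P'=\gamma a'$. Between consecutive roots of $a$, we get $(P/a)'=0$. So, for every $w'$, the variable $g(Y_0)$ is almost surely a step function of $F_0^{w'}(Y_0)$ that can jump only at roots of $a$.

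Suppose that for $w'=1$ it jumps at $u_0\in(0,1)$, and let $y_0=Q_0(u_0)$. For any other $w'$, the jump occurs at $F_0^{w'}(y_0)$, which must therefore be a root of $a$. The affine function $w'\mapsto F_0^{w'}(y_0)$ then takes finitely many values on a convex set, so it is constant. This makes $\mathbb P(Y_0\le y_0\mid X)$ constant, contradicting completeness. Hence $g(Y_0)$ is almost surely a constant $c(w)$.

**Case 1: the constants vanish.** Let $Z=h(Y_0)$. Under each $w\in O$, the law of $Y_1$ is that of $Z+c(w)$, and $c(\tilde w)=0$. Take $w=\tilde w+\epsilon v$ with $v\in\mathcal V$ and $\epsilon$ small. Comparing means gives $c(w)=\epsilon c_v$, where $c_v=\mathbb E[v(X)(Y_1-Z)]$. Therefore
$$\mathbb E[(\tilde w+\epsilon v)e^{isY_1}]=e^{is\epsilon c_v}\,\mathbb E[(\tilde w+\epsilon v)e^{isZ}]\qquad(s\in\mathbb R).$$
For small $s\neq0$, the last expectation is nonzero at $\epsilon=0$. Then $e^{is\epsilon c_v}$ is a rational function of $\epsilon$ near zero, which forces $c_v=0$. Since $\tilde w$ and $\mathcal V$ span the bounded functions, $Y_1$ and $Z$ have the same conditional law given $X$. This is (4).

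**Case 2.** Put $Z=h_w(Y_0)$. On $I_0$, the map $h_w$ is nondecreasing and left continuous, so $Z$ has quantile function $h_w\circ Q_0^{w'}$ under $w'$. The pair $(Z,Y_1)$ satisfies E, and (3) says that its trend in $T_m$ is zero for every composition. Theorem 1 gives $Y_1\mid X\overset d=(Z+c)\mid X$, which is (4).

**Converse.** Under (4), we may take $h$ left continuous, so that $Q_1^w=h\circ Q_0^w$ for all $w$. With $R$ as above,
$$h_w(Q_0^{w'}(u))=h(Q_0^w(R(u)))=h(Q_0^{w'}(u))=Q_1^{w'}(u).\qquad∎$$

### C.6 Proof of Corollary 2

If $K(m)=\infty$, the claim follows from (1). Let $K(m)=K<\infty$. By Theorem 1, for each $j\le K$ the expected minimum of $j$ draws has a trend $c_j$ common to all compositions. Here $c_1=\mathbb E[Y_1-Y_0]$.

For $j\ge2$, evaluate the analogue of (6) for minima at $(1,\dots,1,w_n^+)$. It shows that $\mathbb E\min(Y_{t,1},\dots,Y_{t,j-1},Y_{t,n}^+)$ changes by $c_j$ between periods. This expectation differs from $\mathbb E\min_{i<j}Y_{t,i}$ by at most $\mathbb E(Y_t-Y_{t,n}^+)_+$, which tends to zero. So $c_j=c_{j-1}$.

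The weights of these minima each have total mass one, and they span the weights of order at most $K$. The claim follows by linearity. ∎

### C.7 Proof of Proposition 2

For $n\ge2$ and $0\le j<n$, the law $\pi_j=H_1^{*j}*H_0^{*(n-1-j)}$ belongs to $\mathcal C$. The trends telescope:
$$\frac1n\sum_{j=0}^{n-1}\Delta_T(\pi_j)=\frac{T(H_1^{*n})-T(H_0^{*n})}{n}\to0.$$
Hence $\Delta_T(\pi)=\lim_nn^{-1}\sum_j\{\Delta_T(\pi)-\Delta_T(\pi_j)\}$ for every $\pi\in\mathcal C$, which gives the bound. ∎

### C.8 Proof of Theorem 4

Let $\beta(e)$ be the DiD bias under the rule $e$. We need two facts.

- (a) On each finite-dimensional affine space of bounded functions, $\beta$ is real analytic on the open convex set of selection rules.
- (b) If uniformly bounded compositions $w_n$ converge in probability to $w\in\mathcal W$, then $\Delta_m(w_n)\to\Delta_m(w)$.

For finite order, both follow from (6). In the analytic case, each group's distribution function is jointly analytic in $y$ and the coordinates of $e$, with positive derivative in $y$. By the implicit function theorem, its quantile function is jointly analytic in $u$ and those coordinates. Integrating over the compact support of $m$ gives (a). For (b), the distribution functions converge to a continuous, strictly increasing limit, so the quantile functions converge uniformly on compact sets.

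Suppose $\mathbb P(\beta(e_\xi)=0)>0$. Fix $N$ and condition on the tail $R_N=\sum_{j>N}\xi_j\psi_j$. By (a), the function
$$x\mapsto\beta\Big(\tfrac12+\sum_{j\le N}x_j\psi_j+R_N\Big)$$
either vanishes throughout its domain or has a Lebesgue-null zero set. By Fubini's theorem, the first alternative holds almost surely on $\{\beta(e_\xi)=0\}$. Fix an outcome at which it holds for every $N$.

Let $e$ be a selection rule that is a simple function over the generating algebra. Then $\beta(e+R_N)=0$ for all large $N$, and $\|R_N\|_\infty\to0$. So $\beta(e)=0$ by (b). Every selection rule is a limit in probability of such rules with the same bounds, so $\beta\equiv0$.

For $w\in\mathcal W$, now take $e=pw$ and let $p\downarrow0$:
$$\Delta_m(w)=\Delta_m\Big(\frac{1-pw}{1-p}\Big)\to\Delta_m(1).$$
Thus $B(m)=0$, which proves the first claim. Applying it to each $\lambda_k$ shows that the set in the second claim almost surely equals $\{k:B(\lambda_k)=0\}$. By Theorems 1 and 2, this is one of the four sets listed. ∎

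### C.9 Proof of Theorem 5

Rescale so that $\sigma=1$ and center both errors. Centering leaves $B(\lambda_3)$ unchanged and makes $c=0$. Let $W_1$ denote the Wasserstein distance, which is the $L^1$ distance between quantile functions or, equally, between distribution functions. By coupling, the quantity to be bounded is at most $W_1(\varepsilon_0,\varepsilon_1)\le2$. It therefore suffices to prove $W_1(\varepsilon_0,\varepsilon_1)\le C\beta^{1/12}$ whenever $B(\lambda_3)\le\beta\le1$ and $\beta>0$. Below, $C$ denotes universal constants.

**Expected maxima.** Define the bounded, continuous, symmetric function
$$N(a)=\mathbb E\max_{i\le3}(a_i+\varepsilon_{1,i})-\mathbb E\max_{i\le3}(a_i+\varepsilon_{0,i}).$$
By Theorem 1(3), $B(x^3)\le C\beta$. So there is a constant $c_0$ with $|\int(N-c_0)\,d\pi^{\otimes3}|\le C\beta$ whenever $\pi$ is the law of $X$ under a composition. By full support and weak convergence, this extends to all finitely supported $\pi$. The polarization identity
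$$6\{N(a)-c_0\}=\sum_{\emptyset\neq J\subseteq\{1,2,3\}}(-1)^{3-|J|}\int(N-c_0)\,d\Big(\sum_{i\in J}\delta_{a_i}\Big)^{\otimes3}$$
then gives $\|N-c_0\|_\infty\le C\beta$.

**Characteristic functions of differences.** Let $V_t=(\varepsilon_{t,1}-\varepsilon_{t,3},\varepsilon_{t,2}-\varepsilon_{t,3})$. Its characteristic function is $b_t(s,r)=\varphi_t(s)\varphi_t(r)\overline{\varphi_t(s+r)}$.

Put $k(z)=\max(z_1,z_2,0)$ and $D=\partial_1\partial_2(\partial_1+\partial_2)$. Since $(\partial_1+\partial_2)k=1-\mathbb I(z_1\le0,z_2\le0)$, we have $Dk=-\delta_0$ in the sense of distributions. Also $N(z_1,z_2,0)=\mathbb E\,k(z+V_1)-\mathbb E\,k(z+V_0)$. For $\chi\in C_c^\infty(\mathbb R^2)$, the identities $\chi=-k*D\chi$ and $\int D\chi=0$ therefore give
$$|\mathbb E\chi(V_1)-\mathbb E\chi(V_0)|\le C\beta\|D\chi\|_1.$$

Let $|s|,|r|\le S$ with $S\ge1$, and let $R\ge1$. Take $\chi(z)=e^{i(sz_1+rz_2)}\zeta(z/R)$, where $0\le\zeta\le1$ is a fixed smooth cutoff equal to one on the unit ball. Since $\mathbb E|V_t|^2\le4$,
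$$|b_1(s,r)-b_0(s,r)|\le C\beta S^3R^2+8R^{-2}.$$
Choose $R^2=\beta^{-1/2}/S$ if this is at least one. Otherwise $S^2\beta^{1/2}\ge1$ and we use the trivial bound $2$. In both cases,
$$|b_1(s,r)-b_0(s,r)|\le\eta:=C_1S^2\beta^{1/2}\qquad(|s|,|r|\le S).\tag{12}$$

**Recovering the phase.** We quantify the standard recursion that recovers a phase from a bispectrum. Fix $\omega>0$, and put $S=1+\omega$ and $\tau=|\varphi_0(\omega)|$. Since $b_t(\omega,0)=|\varphi_t(\omega)|^2$, (12) gives $\big||\varphi_1(\omega)|-\tau\big|\le\sqrt\eta$. If $\tau\le2\sqrt\eta$, then $|\varphi_1(\omega)-\varphi_0(\omega)|\le5\sqrt\eta$.

Otherwise, put $\theta=\sqrt\eta/\tau<1/2$, $n=\lceil\omega/\theta\rceil$ and $h=\omega/n\le\theta$. By monotonicity, $|\varphi_0|\ge\tau$ on $[0,\omega]$, so $q=\varphi_1/\varphi_0$ is defined there. Since $|\varphi_t(h)-1|\le h^2/2$, we have $|\varphi_0(h)|\ge1/2$ and $|q(h)-1|\le2\theta^2$. By (12),
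$$\big|q(jh)\,q(h)\,\overline{q((j+1)h)}-1\big|\le2\eta/\tau^2=2\theta^2<1\qquad(0\le j<n).$$
In particular, $q$ does not vanish at these points. Let $z=q/|q|$. The inequality $|x/|x|-1|\le2|x-1|$ gives $|z((j+1)h)-z(jh)|\le8\theta^2$. Summing, $|z(\omega)-1|\le8n\theta^2\le8S\theta$. Hence
$$|\varphi_1(\omega)-\varphi_0(\omega)|\le\big||\varphi_1(\omega)|-\tau\big|+\tau|z(\omega)-1|\le9S\sqrt\eta.$$
Combining the two cases and using conjugation for negative frequencies,
$$|\varphi_1(\omega)-\varphi_0(\omega)|\le C\beta^{1/4}(1+|\omega|)^2\qquad(\omega\in\mathbb R).\tag{13}$$

**Smoothing.** Put $\gamma=\beta^{1/12}$. Adding an independent $\mathcal N(0,\gamma^2)$ variable to each error changes $W_1$ by at most $2\gamma$. Let $g$ be the difference of the two smoothed distribution functions. By Plancherel's theorem,
$$2\pi\|g\|_2^2=\int\frac{|\varphi_1(\omega)-\varphi_0(\omega)|^2}{\omega^2}\,e^{-\gamma^2\omega^2}d\omega.$$
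On $|\omega|\le1$, use $|\varphi_1-\varphi_0|\le\omega^2$ for one factor and (13) for the other. This part is at most $C\gamma^3$. By (13), the remainder is at most $C\gamma^6\int\omega^2e^{-\gamma^2\omega^2}d\omega\le C\gamma^3$. Thus $\|g\|_2\le C\gamma^{3/2}$.

Chebyshev's inequality gives $|g(y)|\le2/y^2$. Splitting the integral at $|y|=1/\gamma$, we obtain
$$\|g\|_1\le\sqrt{2/\gamma}\,\|g\|_2+4\gamma\le C\gamma.$$
Therefore $W_1(\varepsilon_0,\varepsilon_1)\le C\beta^{1/12}$. ∎
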